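# Random Relabeling: An Algorithm for Parametric and Smoothed Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

We study the number of oracle calls needed to minimize $f(S)-\lambda b(S)$, where $f$ is a submodular function on $n$ elements and $b_v\in[1,B]$ bounds the absolute marginal values of element $v$. Suppose that along any chain of sets each marginal value changes at most $\Delta$ times. If $\lambda$ is random with density at most $1/\sigma$, $\sigma\le 1$, an exact minimizer is found with high probability in an expected $\tilde O(\min\{\Delta,\sqrt n\}\,n/\sigma)$ calls. For constant $\sigma$ and polynomial $B$, this is nearly linear for integer-valued functions with bounded marginals, and is $\tilde O(n^{3/2})$ for all submodular functions. The general cutting-plane bounds are quadratic. Under independent Gaussian perturbations of the element weights, with standard deviations $\sigma b_v$, the bound is $\tilde O(\Delta n^{3/2}/\sigma)$. With no randomness in the input, all breakpoints of the parametric problem are found to within $\varepsilon$, with high probability, in $\tilde O(\Delta n/\varepsilon)$ calls. The algorithm relabels one element at a time, by a random amount, in the direction of its accumulated excess. It uses exact real arithmetic, and $\tilde O$ hides polylogarithmic factors.

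*Subject classifications:* submodular functions; parametric analysis; labeling algorithms; smoothed analysis; oracle complexity.

## 1. Introduction

The submodular minimization problem is to find a set of least value for a function with diminishing marginal values, given an oracle that evaluates the function. Its parametric version asks for a minimizer of $f(S)-\lambda b(S)$, where $b$ is a positive weight vector. The minimizers grow with $\lambda$, and the parameter value at which an element enters is its *breakpoint*.

For minimum cuts, Gallo et al. (1989) and Hochbaum (2008) showed that the push-relabel and pseudoflow algorithms find all breakpoints within their worst-case bounds for one instance. Fleischer and Iwata (2003) extended this phenomenon to submodular functions. If an entire family costs no more than one hard instance, one may suspect that most members of the family are easy. We prove a result of this kind in the oracle model.

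The fastest oracle algorithms fall into two classes. *Cutting-plane algorithms* are exact. That of Lee et al. (2015) makes $O(n^2\log(nC))$ calls for an integer-valued function with $|f|\le C$. Jiang (2022) obtained $O(n^2\log n)$ calls for real values, with exponential computation. See Ene and Nguyen (2026) for recent work on strongly polynomial time.

*First-order algorithms* depend polynomially on the accuracy. Improving on Chakrabarty et al. (2017), Axelrod et al. (2020) obtain additive error $\varepsilon C$ in $\tilde O(n/\varepsilon^2)$ calls, and exact minimization of integer-valued functions in $\tilde O(nC^2)$ calls. Graur et al. (2023) use $\tilde O(n\,\mathrm{poly}(k))$ calls when a minimizer has $k$ elements.

None of these bounds is subquadratic for exact minimization of a general function with marginals in $\{-1,0,1\}$, because $C$ and $k$ can be of order $n$. The faster rate $\tilde O(n/\varepsilon)$ is known for special problems, such as matroid intersection with a separate rank oracle for each matroid (Chakrabarty et al. 2019).

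The algorithm described here attains that rate from the evaluation oracle alone, with error measured against the total weight $b(V)$, whenever each marginal changes only a few times along a chain. Like the pseudoflow algorithm, it works with labels, excesses, and deficits. It has no tree and no valid labeling. The random label increments are instead chosen so that a certain probability distribution is exactly invariant.

Let $\Delta$ bound the number of changes of a marginal along a chain, let $D=\min\{\Delta,\sqrt n\}$, and let $b_v$ bound the absolute marginals of $v$. We prove the following results, each for an algorithm that is correct with high probability.

1. A set $A$ with $f(A)\le f(S)+\delta\,b(S\oplus A)$ for every $S$ is found in $\tilde O(Dn/\delta)$ calls, where $\oplus$ is symmetric difference (Theorem 6.1). In particular, its additive error is at most $\delta b(V)$.
2. If $\lambda$ has density at most $1/\sigma$, an exact minimizer of $f-\lambda b$ is found in an expected $\tilde O(Dn/\sigma)$ calls (Theorem 7.2).
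3. Under independent Gaussian perturbations of the element weights, in the style of Spielman and Teng (2004), exact minimization takes an expected $\tilde O(\Delta n^{3/2}/\sigma)$ calls (Corollary 7.1).
4. All breakpoints are found to within $\varepsilon$ in $\tilde O(Dn/\varepsilon)$ calls (Theorem 7.3).
5. For integer-valued $f$ with marginals in $[-L,L]$, a warm start that differs from a minimizer in at most $k$ elements yields an exact minimizer in $\tilde O(L^2kn)$ calls (Corollary 8.1).

Several ingredients come from earlier work. The use of bisection to update a greedy vector is due to Chakrabarty et al. (2017). The evolution of labels and excesses imitates Hamiltonian motion with randomly timed resets, as used for sampling by Bou-Rabee and Sanz-Serna (2017) and for smooth optimization by Fu and Wibisono (2025). Moving a coordinate until an exponential budget is spent is a device of event-chain simulation (Peters and de With 2012, Lei et al. 2019). The sets in result 1 are those of Ekeland's (1974) variational principle. The new step combines these moves with exactly accumulated excesses, giving an accelerated rate for a nonsmooth function at a few oracle calls per move.

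Section 2 gives the definitions, and §3 relates breakpoints to the sets in result 1. The algorithm is described in §4, analyzed in §5, and placed in a scaling scheme in §6. Sections 7 and 8 treat the parametric problem and warm starts. Section 9 compares the method with earlier ones and states its limitations.

## 2. Preliminaries and Notations

Let $V$ have $n$ elements. For a vector $x$, write $x(S)=\sum_{v\in S}x_v$. The *marginal* of $v\notin S$ is $f(v\mid S)=f(S\cup\{v\})-f(S)$. The function $f$ is *submodular* if its marginals are nonincreasing in $S$. We are given weights with
$$1\le b_v\le B,\qquad |f(v\mid S)|\le b_v\quad\text{for all }v\text{ and }S\subseteq V\setminus\{v\}. \tag{1}$$
Every submodular function has such weights: take $b_v=\max\{1,|f(v\mid\varnothing)|,|f(v\mid V\setminus\{v\})|\}$.

**Definition 2.1.** An integer $\Delta\ge1$ is a *step bound* for $f$ if, for every $v$, the marginal $f(v\mid S)$ takes at most $\Delta+1$ values as $S$ runs through any chain of subsets of $V\setminus\{v\}$.

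The value $\Delta=n$ is always valid. An integer-valued function with marginals in $[-L,L]$, for a positive integer $L$, has step bound $2L$. A nonnegative real combination of $k$ matroid rank functions has step bound $k$. So do the cut function of a graph of maximum degree $k$ and a weighted coverage function whose sets have size at most $k$.

For $I\subseteq O\subseteq V$, the *minor* $f_{I,O}$ is the function $S\mapsto f(I\cup S)$ on subsets of $O\setminus I$. Minors inherit (1). Taking minors, positive scaling, and adding a modular function all preserve a step bound. Note that $S\mapsto b(S\oplus A)$ is modular up to a constant.

Given *labels* $y\in[0,H]^V$, order the elements by decreasing label. The *greedy vector* $g$ assigns to each element its marginal on the set of its predecessors. We use two standard facts (Edmonds 1970, Lovász 1983):
$$\int_0^H f(\{v:y_v>t\})\,dt=Hf(\varnothing)+\sum_v g_vy_v,\qquad g(S)\le f(S)-f(\varnothing)\ \text{ for all }S. \tag{2}$$
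The integral is a convex, piecewise linear function of $y$, with subgradient $g$. The sets $\{v:y_v>t\}$ are the *level sets* of $y$.

Complexity is measured in oracle calls. The algorithms use exact real arithmetic, exponentials, logarithms, and uniform random numbers. We write $D=\min\{\Delta,\sqrt n\}$. The notation $\tilde O$ hides polynomials in $\log(2nB)$ and in the logarithms of the reciprocals of the parameters $\delta,\varepsilon,\eta,\rho,\sigma\in(0,1]$.

## 3. Breakpoints and Stable Sets

A minimizer of $f-\lambda b$ is called a *minimizer at $\lambda$*. The first lemma is classical (Topkis 1978).

**Lemma 3.1 (Nestedness).** *If $S$ is a minimizer at $\lambda$ and $S'$ is a minimizer at $\lambda'>\lambda$, then $S\subseteq S'$.*

*Proof.* By optimality and submodularity,
$$\lambda' b(S\setminus S')\le f(S\cup S')-f(S')\le f(S)-f(S\cap S')\le\lambda b(S\setminus S').\qquad\square$$

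Each element therefore has a *breakpoint* $\lambda_v$. It belongs to every minimizer at $\lambda>\lambda_v$ and to none at $\lambda<\lambda_v$. Under (1), $\lambda_v\in[-1,1]$. The vector $(b_v\lambda_v)_v$ is the lexicographically optimal base of Fujishige (1980).

To *clip* a number to an interval is to replace it by the nearest point of the interval's closure.

**Corollary 3.1.** *Suppose that for all $\lambda$ in an open interval, every minimizer at $\lambda$ contains $I$ and is contained in $O$. Then the breakpoints of any $v\in O\setminus I$ in $f$ and in $f_{I,O}$ agree after clipping to that interval.*

*Proof.* For those $\lambda$, the minimizers for $f$ are exactly the unions of $I$ with the minimizers for $f_{I,O}$. $\square$

**Definition 3.1.** A set $A$ is *$\delta$-stable* for $f$ if $f(A)\le f(S)+\delta\,b(S\oplus A)$ for every $S\subseteq V$.

A small additive error gives no guarantee about any particular element. Stability does.

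**Lemma 3.2.** *If $A$ is $\delta$-stable, then $\{v:\lambda_v<-\delta\}\subseteq A\subseteq\{v:\lambda_v\le\delta\}$.*

*Proof.* If $S$ is a minimizer at $\lambda<-\delta$, then
$$-\delta\,b(S\setminus A)\le f(A\cup S)-f(A)\le f(S)-f(A\cap S)\le\lambda\,b(S\setminus A),$$
so $S\subseteq A$. If $S$ is a minimizer at $\lambda>\delta$, then
$$-\delta\,b(A\setminus S)\le f(A\cap S)-f(A)\le f(S)-f(A\cup S)\le-\lambda\,b(A\setminus S),$$
so $A\subseteq S$. $\square$

We find stable sets by solving logarithmically many instances of the following problem.

**Problem Name:** Refinement.

**Instance:** A submodular function $h$ satisfying (1), with step bound $\Delta$; a set $A$; and numbers $0<\delta\le1$ and $0<\gamma\le nB$ such that
$$h(S)\ge h(A)-\gamma+\delta\,b(S\oplus A)\quad\text{for all }S. \tag{3}$$

**Goal:** Find a set of value at most $h^*+\gamma/2$, where $h^*=\min h$.

Fix a minimizer $S^*$ of $h$. Condition (3) gives $h(A)-h^*\le\gamma$ and $\delta b(S\oplus A)\le h(S)-h^*+\gamma$. Applying the latter to both $S$ and $S^*$ gives
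$$\delta\,b(S\oplus S^*)\le h(S)-h^*+2\gamma. \tag{4}$$

## 4. The Description of the Relabeling Algorithm

Consider an instance of refinement. Let $a$ be the least positive integer with $e^a\ge200naB/\gamma$, so $a=O(\log(2nB/\gamma))$. Set
$$M=200na,\qquad H=M/\gamma,\qquad J=64a,\qquad T=64a/\delta.$$
Then $1\le BH\le e^a$.

Labels lie in $[0,H]$ and are reflected at both ends. To express this, give each element a *position* $\theta_v$ on the circle $\mathbb R/2H\mathbb Z$, represented in $(-H,H]$, and let its label be $y_v=|\theta_v|$. Define
$$U(\theta)=\int_0^H\bigl(h(\{v:y_v>t\})-h^*\bigr)\,dt\ \ge0.$$
Some level set has value at most $h^*+U(\theta)/H$. It therefore suffices to reach a position vector with $U\le M/2$. The algorithm uses only differences of $U$, so it does not need $h^*$.

Let $g$ be the greedy vector of $h$. By (2), $U$ is $b_v$-Lipschitz in $\theta_v$. Also, $\partial_vU=\operatorname{sign}(\theta_v)g_v$ whenever the labels are distinct and lie in $(0,H)$. This will hold throughout with probability one.

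Each element also has an *excess* $q_v\in\mathbb R$. Put
$$r(x)=2\min\{e^{|x|},e^a\}.$$
The state $(\theta,q)$ evolves in continuous time by two rules.

**Accumulate.** Between relabelings, $\theta$ is constant and $dq_v/dt=-\partial_vU(\theta)/b_v$.

**Relabel.** Element $v$ is relabeled at the instantaneous rate $r(q_v)$. Let $s=1$ if $q_v\ge0$ and $s=-1$ otherwise. Draw an independent exponential random variable $X$ of mean one. With $e_v$ the unit vector of $v$, replace $\theta$ by $\theta+sde_v$, where $d\ge0$ solves
$$2b_vd+U(\theta+sde_v)-U(\theta)=X. \tag{5}$$
The excesses do not change at a relabeling.

The left side of (5) increases in $d$ with slope between $b_v$ and $3b_v$. Thus $d$ is unique, has a density, and satisfies
$$b_vd\le X. \tag{6}$$
Between relabelings each $q_v$ is linear in time, so the next relabeling time is generated by inverting an elementary integral, without oracle calls.

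```
procedure refine {h, A, γ, δ}
begin
   Choose the θ_v independently and uniformly from arcs of length 1/B,
      centered at H for v ∈ A and at 0 for v ∉ A;
   for j = 1, ..., J do                                   {round j}
      Choose q uniformly from [−1/2, 1/2]^V and τ uniformly from [0, T];
      Accumulate and relabel for time τ;
      Record a level set of least h-value;
   end
   Output the best recorded set.
end
```

**Lemma 4.1.** *A relabeling, including the exact update of the entire greedy vector, takes $O(\Delta\log 2n)$ oracle calls.*

*Proof.* Let $u_1,\dots,u_{n-1}$ be the elements other than $v$ in decreasing label order. Put $P_i=\{u_1,\dots,u_i\}$ and $m_i=h(v\mid P_i)$ for $0\le i<n$. The sequence $(m_i)$ is nonincreasing and changes at most $\Delta$ times. Bisection determines all of it in $O(\Delta\log2n)$ calls.

The $m_i$ are the slopes of $U$ as a function of $y_v$ on the intervals between the other labels. They determine the solution of (5) and the new $g_v$. The entry $g_{u_i}$ changes only if $v$ ends on the other side of $u_i$. Its value with $v$ ahead, minus its value with $v$ behind, is
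$$h(u_i\mid P_{i-1}\cup\{v\})-h(u_i\mid P_{i-1})=m_i-m_{i-1},$$
which is already known. $\square$

The first greedy vector takes $n+1$ calls. Values of level sets are read from prefix sums of $g$.

## 5. The Complexity of the Relabeling Algorithm

Define
$$\psi(x)=\begin{cases}e^{|x|},&|x|\le a,\\ e^a(1+|x|-a),&|x|>a,\end{cases}\qquad K(q)=\sum_v\psi(q_v).$$
Then $r(x)=2|\psi'(x)|$ for $x\ne0$. Since $a\ge1$, checking the two cases gives
$$\psi(x)\ge1+|x|,\qquad r(x)\le2\psi(x),\qquad |x|\,r(x)\le2a\psi(x),\qquad |x|\le a+e^{-a}\psi(x). \tag{7}$$

The analysis has three parts. We first find an invariant measure. It implies that the values of $K$ at the ends of the rounds have a small expected sum. We then show that $U$ cannot stay large while $K$ is small.

### 5.1. An Invariant Measure

**Lemma 5.1 (Invariance).** *The finite measure with density $\pi(\theta,q)=e^{-U(\theta)-K(q)}$ is invariant under the process of accumulating and relabeling.*

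*Proof.* Let $R=\sum_v r(q_v)$, which is at most $2ne^a$. For a measure $\nu$, let $\mathcal J\nu$ be obtained by weighting $\nu$ by $r(q_v)$, applying a relabeling of $v$, and summing over $v$.

We first compute $\mathcal J\pi$. Consider a relabeling of $v$ from $\theta$ to $\theta'=\theta+sde_v$. By (5), the density of $d$ is
$$\bigl(2b_v+s\,\partial_vU(\theta')\bigr)\exp\bigl(-2b_vd-U(\theta')+U(\theta)\bigr).$$
Multiplying by $\pi(\theta,q)$ gives $(2b_v+s\,\partial_vU(\theta'))\,e^{-2b_vd}\,\pi(\theta',q)$. Translation preserves Lebesgue measure on the circle, so we may fix $\theta'$ and integrate over $d\ge0$. Using $s\,r(q_v)=2\psi'(q_v)$, we obtain almost everywhere
$$\mathcal J\pi=\Bigl(R+\sum_v\psi'(q_v)\,\frac{\partial_vU}{b_v}\Bigr)\pi. \tag{8}$$

Let $\Phi_t$ denote accumulation for time $t$. For each fixed $\theta$ it translates $q$, so it preserves Lebesgue measure. Differentiating $\pi$ along this motion and using (8), we have for almost every state $z$ and almost every time $u$,
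$$\frac{d}{du}\pi(\Phi_uz)=(\mathcal J\pi-R\pi)(\Phi_uz).$$
Multiply by $\exp(-\int_u^tR(\Phi_wz)\,dw)$ and integrate over $u\in[0,t]$. The result is
$$\pi=\mathcal S_t\pi+\int_0^t\mathcal S_{t-u}\,\mathcal J\pi\,du, \tag{9}$$
where $\mathcal S_t$ transports a measure by $\Phi_t$ and weights it by the probability that no relabeling occurs on the way.

Start the process from $\pi$. Let $\nu_m(t)$ be the part of its measure at time $t$ that has undergone exactly $m$ relabelings. Then
$$\nu_0(t)=\mathcal S_t\pi,\qquad \nu_m(t)=\int_0^t\mathcal S_{t-u}\,\mathcal J\nu_{m-1}(u)\,du.$$
Both operators are positive. Induction with (9) therefore gives $\sum_{m\le N}\nu_m(t)\le\pi$ for all $N$ and $t$. Because $R$ is bounded, the number of relabelings is almost surely finite, so $\sum_m\nu_m(t)$ has the same total mass as $\pi$. The two measures are equal. $\square$

### 5.2. A Bound on the Excesses

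Let $U_j$ and $K_j$ be the values of $U$ and $K$ at the end of round $j$. For the analysis, imagine that the process of each round is also continued to time $T$.

**Lemma 5.2.** *At each time $t\in[0,T]$ of each round, $\mathbb EU+\tfrac12\mathbb EK\le2M$. Moreover, $\sum_{j=1}^J\mathbb EK_j\le4M$.*

*Proof.* Let $\operatorname{Ent}$ denote differential entropy, with each circle measured by $B$ times its length. For a random position vector put
$$F(\theta)=\mathbb EU(\theta)-\operatorname{Ent}(\theta).$$
The initial positions have entropy zero. They lie within $1/(2B)$, in each coordinate, of a point where $U=H(h(A)-h^*)\le M$. Every position vector has entropy at most $n\ln(2HB)\le n(a+1)$. Hence, with $F_0$ the initial value,
$$F_0\le M+n/2,\qquad F(\theta)\ge\mathbb EU(\theta)-n(a+1). \tag{10}$$

All entropies below are finite. Indeed, $|q_v|\le T+\tfrac12$, and by Lemma 5.1 and induction on the rounds, the density of the state is bounded by a constant multiple of $\pi$.

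The relative entropy of the state with respect to the normalization of $\pi$ is, up to a fixed constant,
$$\mathbb EU+\mathbb EK-\operatorname{Ent}(\theta,q). \tag{11}$$
Relative entropy does not increase under a Markov kernel that preserves the reference measure. By Lemma 5.1, this applies to running the process for a fixed time, and also for the independent random time $\tau$.

At the start of a round, $q$ is independent of $\theta$, has entropy zero, and satisfies $K\le\sqrt e\,n\le2n$. So (11) is at most $F(\theta_{\rm start})+2n$.

At a later time, $\operatorname{Ent}(\theta,q)\le\operatorname{Ent}(\theta)+\operatorname{Ent}(q)$. Nonnegativity of relative entropy with respect to the density proportional to $e^{-K/2}$ gives
$$\operatorname{Ent}(q)\le\tfrac12\mathbb EK+n\ln\int_{\mathbb R}e^{-\psi(x)/2}dx\le\tfrac12\mathbb EK+n,$$
since the integral is at most $4/\sqrt e<e$ by (7). Thus, at any fixed time and at time $\tau$,
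$$F(\theta)+\tfrac12\mathbb EK\le F(\theta_{\rm start})+3n. \tag{12}$$

In particular, $F$ grows by at most $3n$ per round. With (10), at any fixed time of any round,
$$\mathbb EU+\tfrac12\mathbb EK\le M+\frac n2+3nJ+n(a+1)\le M+195na\le2M.$$
Summing (12) over the ends of the $J$ rounds, and using (10) and $U\ge0$, bounds $\tfrac12\sum_j\mathbb EK_j$ by the same quantity. $\square$

### 5.3. The Progress in a Round

**Lemma 5.3.** *For every round $j$, $\ \mathbb EU_j\le2a\,\mathbb EK_j+M/8$.*

*Proof.* Let $y^*_v=H$ for $v\in S^*$ and $y^*_v=0$ otherwise. Put
$$\phi_v=\operatorname{sign}(\theta_v)(y_v-y^*_v),\qquad W=\sum_vb_v\phi_vq_v.$$
Thus $\phi_v$ is the representative of $\theta_v-y^*_v$ in $(-H,H)$. At the start of the round $\mathbb EW=0$, because $q$ is symmetric and independent of $\theta$.

Between relabelings, (2) gives
$$\frac{dW}{dt}=-\sum_v(y_v-y_v^*)g_v=-\sum_vg_vy_v+Hg(S^*)\le-U.$$

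A relabeling of $v$ changes $\phi_v$ by $s(d-2Hm)$ for some integer $m\ge0$. Since $sq_v=|q_v|$, it increases $W$ by at most $b_vd|q_v|$, which is at most $X|q_v|$ by (6). Relabelings therefore increase $W$ at an expected rate of at most $\sum_vr(q_v)|q_v|\le2aK$, by (7).

The rates and the state are bounded on $[0,T]$, so we may integrate and take expectations. Because $\tau$ is uniform and independent of the process,
$$\mathbb EW(T)\le\int_0^T\bigl(2a\,\mathbb EK(t)-\mathbb EU(t)\bigr)dt=T\bigl(2a\,\mathbb EK_j-\mathbb EU_j\bigr). \tag{13}$$

It remains to bound $|W(T)|$. Integrating (4) over the level sets gives
$$\sum_vb_v|\phi_v|=\int_0^Hb\bigl(\{v:y_v>t\}\oplus S^*\bigr)dt\le\frac{U+2M}{\delta}.$$
Also $b_v|\phi_v|\le BH\le e^a$. The last inequality of (7) then yields
$$|W|\le a\sum_vb_v|\phi_v|+K\le\frac{a(U+2M)}\delta+K.$$
By Lemma 5.2, $\mathbb E|W(T)|\le4aM/\delta+4M\le8aM/\delta=TM/8$. Substituting in (13) proves the lemma. $\square$

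**Theorem 5.1.** *Refinement is solved with probability at least $1/4$ in $O(\Delta na^3\log(2n)/\delta)$ oracle calls. The bound on the number of calls holds even if (3) is false.*

*Proof.* By Lemmas 5.2 and 5.3,
$$\frac1J\sum_j\mathbb EU_j\le\frac{8aM}J+\frac M8=\frac M4.$$
Some round $j$ therefore has $\mathbb EU_j\le M/4$. By Markov's inequality, $U_j\le M/2$ with probability at least $1/2$. The set recorded in that round then has value at most $h^*+\gamma/2$.

The total relabeling rate is at most $2K$, so the expected number of relabelings is at most $8MJT$. Stop the procedure, and output $A$, if their number exceeds $32MJT$. Under (3) this happens with probability at most $1/4$. Since $MJT=O(na^3/\delta)$, Lemma 4.1 completes the proof. $\square$

## 6. A Scaling Algorithm for Stable Sets

### 6.1. A Variant for Large Step Bounds

When $\Delta>\sqrt n$, we solve refinement by one of two standard methods for minimizing a convex function with a subgradient oracle.

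- On a compact convex subset of $\{u\ge0:\sum_vu_v\le Q\}$, with all subgradient entries in $[-1,1]$, mirror descent reaches error $O(Q\sqrt{\log(2n)/N})$ with $N$ subgradients (Beck and Teboulle 2003).
- On the unit cube, if the function varies by at most $Q$, a cutting-plane method reaches error $\varepsilon Q$ with $O(n\log(2n/\varepsilon))$ values and subgradients (Vaidya 1996; see also Lee et al. 2015).

**Lemma 6.1.** *For any step bound, refinement is solved in $O(n^{3/2}a/\delta)$ calls, up to a factor $O(\log 2n)$.*

*Proof.* Minimize the integral in (2) for $h$, with $H=1$. Its minimum is $h^*$. Its value and a subgradient cost $n+1$ calls, and every point has a level set of no greater value.

For $y\in[0,1]^V$, let $u_v=b_v|y_v-\mathbf 1_A(v)|$. This is an affine change of variables, after which the subgradient entries lie in $[-1,1]$. By (3), the indicator of $S^*$ has $\sum_vu_v\le\gamma/\delta$. Mirror descent on this part of the cube therefore takes $O(n\log(2n)/\delta^2)$ calls.

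The function varies by at most $nB$, so cutting planes take $O(n^2(a+\log 2n))$ calls. Use the cheaper method, and note that $\min\{n/\delta^2,n^2\}\le n^{3/2}/\delta$. $\square$

### 6.2. The Scaling Phases

**Theorem 6.1.** *Let $f$ be submodular, satisfy (1), and have step bound $\Delta$. A $\delta$-stable set is found with probability at least $1-\eta$ in $\tilde O(Dn/\delta)$ oracle calls.*

*Proof.* Let $N=\lceil\log_2(2nB/\delta)\rceil$, $\delta_0=\delta/(2N)$, and $\gamma_i=nB2^{-i}$. We construct sets $A_0,\dots,A_N$ with
$$f(A_i)\le f(S)+i\delta_0\,b(S\oplus A_i)+\gamma_i\quad\text{for all }S. \tag{14}$$
By (1), $A_0=\varnothing$ qualifies. Given $A_i$, define
$$h(S)=\tfrac12\bigl(f(S)+(i+1)\delta_0\,b(S\oplus A_i)\bigr).$$
This function is submodular, satisfies (1), and has step bound $\Delta$. By (14), it satisfies (3) with the parameters $A_i$, $\gamma_i/2$, and $\delta_0/2$.

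Apply the cheaper of Theorem 5.1 and Lemma 6.1 independently $O(\log(2N/\eta))$ times, and let $A_{i+1}$ be the best output. With probability at least $1-\eta/N$, we have $h(A_{i+1})\le h^*+\gamma_i/4$. In that case, for every $S$,
$$f(A_{i+1})\le f(S)+(i+1)\delta_0\bigl(b(S\oplus A_i)-b(A_{i+1}\oplus A_i)\bigr)+\gamma_{i+1}.$$
The triangle inequality gives (14) for $i+1$.

Finally, $N\delta_0=\delta/2$ and $\gamma_N\le\delta/2$. Since $b(S\oplus A_N)\ge1$ for $S\ne A_N$, the set $A_N$ is $\delta$-stable. $\square$

For $|\mu|\le2$, let $\operatorname{split}(f,\mu,\delta)$ compute a $(\delta/3)$-stable set $A$ of $(f-\mu b)/3$. That function satisfies (1) and has breakpoints $(\lambda_v-\mu)/3$. So split takes $\tilde O(Dn/\delta)$ calls and, when it succeeds, Lemma 3.2 gives
$$\{v:\lambda_v<\mu-\delta\}\subseteq A\subseteq\{v:\lambda_v\le\mu+\delta\}. \tag{15}$$

## 7. The Parametric Algorithm

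Throughout this section $n\ge2$, and $f$ is submodular, satisfies (1), and has step bound $\Delta$.

### 7.1. Exact Minimization at One Parameter Value

For $|\lambda|>1$ the minimizer is $\varnothing$ or $V$. For other values we repeatedly fix the elements whose breakpoints are far from $\lambda$. Any elements left at the end are handled by the deterministic algorithm of Orlin (2009), which minimizes a real-valued submodular function in $O(n^5)$ calls.

```
procedure minimize {f, λ, ρ}
begin
   I ← ∅;  O ← V;  w ← 1;
   while w ≥ ρ and I ≠ O do
      A⁻ ← split(f_{I,O}, λ − w/2, w/4);
      A⁺ ← split(f_{I,O}, λ + w/2, w/4);
      If A⁻ ⊄ A⁺, report failure;
      O ← I ∪ A⁺;  I ← I ∪ A⁻;  w ← w/4;
   end
   If I = O output I; else minimize f − λb between I and O by Orlin's algorithm.
end
```

The $O(\log(2/\rho))$ splits are run with total failure probability at most $\rho$.

**Theorem 7.1.** *For every $\lambda\in[-1,1]$, the procedure returns a minimizer at $\lambda$ with probability at least $1-\rho$. Its expected number of oracle calls is*
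$$\tilde O\Bigl(D\sum_v\frac1{\max\{|\lambda_v-\lambda|,\rho\}}\Bigr)+O(n^5)\Bigl(\rho+\mathbf 1\bigl[\min_v|\lambda_v-\lambda|<3\rho\bigr]\Bigr). \tag{16}$$

*Proof.* Suppose that all splits succeed. We claim that two invariants hold.

**Invariant 1.** For $|\mu-\lambda|<w$, every minimizer at $\mu$ lies between $I$ and $O$.

**Invariant 2.** Every $v\in O\setminus I$ has $|\lambda_v-\lambda|\le3w$.

Both hold initially. The thresholds in (15) for the two splits are $\lambda\pm w/4$ and $\lambda\pm3w/4$. By Invariant 1 and Corollary 3.1, comparing a breakpoint with these thresholds gives the same answer in the minor as in $f$. Hence, within $O\setminus I$,
$$\{\lambda_v<\lambda-\tfrac{3w}4\}\subseteq A^-\subseteq\{\lambda_v\le\lambda-\tfrac w4\}\subseteq\{\lambda_v<\lambda+\tfrac w4\}\subseteq A^+\subseteq\{\lambda_v\le\lambda+\tfrac{3w}4\}.$$
The inner inclusions give Invariant 1 for $w/4$, and the outer ones give Invariant 2. Correctness follows from Invariant 1.

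An iteration costs $\tilde O(D/w)$ calls per element of $O\setminus I$. Element $v$ takes part only while $w\ge\max\{|\lambda_v-\lambda|/3,\rho\}$. Summing a geometric series gives the first term of (16). Orlin's algorithm is needed only if some $|\lambda_v-\lambda|<3\rho$.

If a split fails, the cost is still at most $\tilde O(Dn/\rho)+O(n^5)$. This adds $\tilde O(Dn)+O(\rho n^5)$ to the expectation, which (16) covers because each summand is at least $1/2$. $\square$

### 7.2. Random Parameters and Smoothed Analysis

**Theorem 7.2.** *Fix $f$, $b$, and a constant $c\ge5$. Let $\lambda$ be random with density at most $1/\sigma$, where $\sigma\le1$. There is an algorithm that, for every value of $\lambda$, returns an exact minimizer of $f-\lambda b$ with probability at least $1-n^{-c}$. Its number of oracle calls, averaged over $\lambda$ and its own random choices, is*
$$\tilde O\bigl(\min\{\Delta,\sqrt n\}\,n/\sigma\bigr).$$

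*Proof.* Take $\rho=\sigma n^{-c}$. Any random variable $Z$ with density at most $1/\sigma$ satisfies
$$\mathbb E\,\frac1{\max\{|Z|,\rho\}}\le1+\frac{2+2\ln(1/\rho)}\sigma,\qquad \Pr[|Z|<3\rho]\le\frac{6\rho}\sigma.$$
Apply this to each $Z=\lambda_v-\lambda$. The first term of (16) has expectation $\tilde O(Dn/\sigma)$. The second has expectation $O(n^{6-c})=O(n)$. $\square$

For constant $\Delta$ and $\sigma$, and polynomial $B$, this is optimal up to logarithmic factors. For a modular $f$ with weights $\pm1$, $b=\mathbf 1$, and $|\lambda|<1$, the minimizer determines $n$ arbitrary bits. Each oracle answer has at most $2n+1$ possible values, so $\Omega(n/\log n)$ calls are necessary.

**Corollary 7.1.** *Let $\xi_v$ be independent Gaussian variables with mean zero and standard deviation $\sigma\le1$. Given $\xi$, an exact minimizer of $f_\xi(S)=f(S)-\sum_{v\in S}b_v\xi_v$ is found with probability at least $1-n^{-c}$ in an expected $\tilde O(\Delta n^{3/2}/\sigma)$ calls.*

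*Proof.* Let $\kappa=1+4\sqrt{\ln n}$. With probability at most $2n^{-7}$, some $|\xi_v|$ exceeds $\kappa-1$, and we use Orlin's algorithm. Otherwise $f_\xi/\kappa$ satisfies (1), and we apply procedure minimize to it at parameter zero.

The mean $\bar\xi$ of the $\xi_v$ is Gaussian with variance $\sigma^2/n$ and is independent of $(\xi_v-\bar\xi)_v$. Conditional on the latter vector, each breakpoint of $f_\xi/\kappa$ is a constant minus $\bar\xi/\kappa$. It thus has density at most $1/\sigma'$, where $\sigma'=\sigma/(\kappa\sqrt n)$. The terms of (16) are nonnegative, so the calculation in Theorem 7.2, with $\sigma'$ in place of $\sigma$, bounds the expected cost. $\square$

### 7.3. Complete Parametric Analysis

**Theorem 7.3.** *With probability at least $1-\eta$, numbers $\hat\lambda_v$ with $|\hat\lambda_v-\lambda_v|\le\varepsilon$ for every $v$ are found in $\tilde O(Dn/\varepsilon)$ oracle calls.*

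*Proof.* Let $N=\lceil\log_2(4/\varepsilon)\rceil$ and $\delta=\varepsilon/(4N)$. A subproblem consists of a nonempty minor $f'$ and an interval $[l,u]$. The *target* of an element is its breakpoint in $f'$, clipped to $[l,u]$. Begin with $f$ and $[-1,1]$.

Let $\mu$ be the midpoint of the interval and $A=\operatorname{split}(f',\mu,\delta)$. Recurse on the restriction of $f'$ to $A$ with interval $[l,\mu]$, and on the minor in which $A$ is forced into the set with interval $[\mu,u]$. At depth $N$, output $l$ for every element.

One step changes a target by at most $2\delta$. To see this, let $v\in A$. By (15), all minimizers at parameters below $\mu-\delta$ lie in $A$, so Corollary 3.1 applies. If the breakpoint of $v$ in $f'$ is below $\mu-\delta$, its target is unchanged. Otherwise both its old and its new target lie in $[\mu-\delta,\mu+\delta]$. The case $v\notin A$ is symmetric.

The final intervals have length at most $\varepsilon/2$, so the total error is at most $2\delta N+\varepsilon/2=\varepsilon$. The subproblems at one depth have disjoint ground sets, and together take $\tilde O(Dn/\delta)$ calls. Run each of the at most $nN$ splits with failure probability $\eta/(nN)$. $\square$

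## 8. Warm Starts

**Corollary 8.1.** *Let $f$ be submodular and integer-valued, with marginals in $[-L,L]$ for a positive integer $L$. Suppose that we are given $A_0$ and $k\ge1$ such that some minimizer $S^*$ has $|S^*\oplus A_0|\le k$. An exact minimizer is found with probability at least $1-\eta$ in $\tilde O(L^2kn)$ calls.*

*Proof.* Apply Theorem 6.1 to $f(S)+|S\oplus A_0|/(2k)$, with $b_v=L+1$, $\Delta=2L$, and $\delta=1/(4k(L+1))$. Comparing the stable set $A$ with $S^*$ gives
$$f(A)+\frac{|A\oplus A_0|}{2k}\le f(S^*)+\frac12+\frac{|A\oplus A_0|+k}{4k}.$$
Thus $f(A)\le f(S^*)+3/4$, and integrality implies that $A$ is a minimizer. $\square$

## 9. Comparing Random Relabeling with Pseudoflow and Subgradient Algorithms

Let $f$ be the negative of the surplus function in Hochbaum's blocking-cut problem. Then $-g$ is the excess vector of the pseudoflow that saturates every arc from a higher label to a lower one and leaves the other arcs empty. Random relabeling accumulates these excesses over time. The pseudoflow algorithm controls its progress through a normalized tree in the residual network, which a general evaluation oracle does not provide. Here the invariant measure supplies that control.

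A subgradient algorithm moves a label in proportion to the current excess. With labels ranging over an interval of length $1/\delta$, a set with average excess $\delta$ needs about $1/\delta^2$ sweeps to cross the interval. When motion follows the accumulated excess, it needs about $1/\delta$. Such acceleration ordinarily requires a smooth objective. Rule (5) removes that requirement, because Lemma 5.1 holds exactly even when a move crosses many kinks. The exponential rate $r$ lets a few misplaced elements move much faster than the rest, which is what yields stability rather than only a small total error.

The results have three limitations. They do not improve the general worst-case bound for exact minimization, since all breakpoints may lie close to the given parameter. The algorithms may err with small probability, and their constants are large. Finally, the nearly linear bound requires a small step bound, which enters only through Lemma 4.1. Whether the factor $\min\{\Delta,\sqrt n\}$ in Theorem 7.2 can be removed is left open.
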